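# Escape Times and the Eight Groups of Mixing Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lovász and Winkler sorted the mixing measures of a finite Markov chain into five groups. Their highest group, which contains the least maximum length of a rule that stops at the stationary distribution, was left without a description by hitting times. We give one: up to absolute constants, this length is the time that the chain and its reverse need to escape from small sets. Three further groups appear. The eight groups are ordered like the vertices of a cube, and they account for every $L^p$-to-$L^q$ mixing time of blind rules with $p\le q$. We also prove the logarithmic inequality that Lovász and Winkler conjectured between their lowest and highest groups, with its best asymptotic constant, which is 4. Reversibility is never assumed.

## 1 Introduction and preliminaries

How long a Markov chain must run depends on what is known about the start, on how the error is measured, and on whether we pay for the mean or the maximum number of steps. The main result of Lovász and Winkler [9], extending work of Aldous [1] on reversible chains, sorts the answers into five groups: relaxation, forget, reset, mixing and maxing. The first four are represented by mean hitting times of sets. For the fifth, [9] gives an equivalence between two kinds of stopping rules, and conjectures that it exceeds the relaxation group by at most a logarithmic factor.

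More has since been learned about hitting and mixing. Peres and Sousi [12] and Oliveira [11] showed that large sets suffice for total variation. Hermon [7] characterized the relaxation time, and a nonreversible version of it, by stationary hitting times of large sets. Chatterjee [4] defined a nonreversible relaxation time through singular values; see also Eberle and Lörler [6]. The work closest to ours is that of Hermon and Peres [8], who characterized the $L^2$ mixing time of a *reversible* chain by probabilities of escape from small sets. Their proof rests on Starr's maximal inequality, which requires reversibility.

Our aim is to carry the classification through for arbitrary chains. A filling rule takes the place of the maximal inequality. It turns out that escape probabilities still govern $L^2$ mixing by blind rules, but they no longer govern pointwise mixing. For that, the reverse chain must be examined as well, and this is also sufficient (Theorem 3.1). The same method determines the blind mixing time for every pair of exponents $p\le q$ (Theorem 3.2), and we find all constant-factor inequalities among the resulting groups (Theorem 3.3). Combined with a rearrangement inequality, it gives the conjecture in a sharp form (Theorem 3.4).

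### 1.1 Preliminaries

We fix an irreducible chain on a finite set $V$ with at least two states. Its transition matrix is $P$, its stationary distribution is $\pi$, and its walk is $w_0,w_1,\dots$. Put
$$\hat\pi=\min_i\pi_i,\qquad \ell=\ln(1/\hat\pi).$$
We write $\pi_B$ for $\pi$ conditioned on $B$, and $\sigma(f)=\sum_i\sigma_if_i$. Inner products and $L^p$ norms are taken with respect to $\pi$, and $p'$ is the exponent conjugate to $p$. The operator $\Pi$ replaces $f$ by the constant $\pi(f)$, and $I_B$ is multiplication by $1_B$.

A left arrow refers to the reverse chain. Its transition matrix $Q=\overleftarrow P$ is the adjoint of $P$. By the *density* of $\sigma$ we mean the function $h=\sigma/\pi$; one step of the original chain changes it to $Qh$. Both $P$ and $Q$ are contractions on every $L^p$. We set $P_B^t=I_B(PI_B)^t$ and $Q_B^t=I_B(QI_B)^t$ for $t\ge0$.

Stopping rules may use randomization. A rule $\Gamma$ is *blind* if its length is independent of the walk. It then acts on densities by
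$$K_\Gamma=\sum_t\mathsf P(\Gamma=t)Q^t .$$
Running blind rules one after another multiplies their operators, and $K_\Gamma\Pi=\Pi K_\Gamma=\Pi$. On the reverse chain the same rule has the adjoint operator.

We write $\mathcal X\ll\mathcal Y$ if $\mathcal X\le C\mathcal Y$ for all chains, and $\mathcal X\approx\mathcal Y$ if also $\mathcal Y\ll\mathcal X$. The constants are absolute, except that they may depend on exponents appearing in the statement.

## 2 Mixing measures

### 2.1 Definitions

**The measures of Lovász and Winkler.** The *mixing time* $\mathcal H$ is the least mean length of a rule that stops exactly at $\pi$, from the worst start. The *maxing time* $\mathcal M$ is defined in the same way with maximum length. The *forget time* $\mathcal F$ is defined like $\mathcal H$, but with the best common target distribution in place of $\pi$.

Let $\mathcal H(\sigma,A)$ be the mean time to hit a nonempty set $A$ from $\sigma$. The *set access time* and its warm version are
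$$\mathcal S=\max_{i,A}\pi(A)\mathcal H(i,A),\qquad \tilde{\mathcal S}=\max_A\pi(A)\mathcal H(\pi,A).$$
The five groups of [9] are represented, in the order given in the introduction, by $\tilde{\mathcal S}$, $\mathcal S$, $\overleftarrow{\mathcal S}$, $\mathcal H$ and $\mathcal M$.

**Blind mixing times.** For $1\le p\le q\le\infty$, let
$$\mathcal B_{p,q}=\inf\{\mathsf E\Gamma:\ \Gamma\text{ blind},\ \|K_\Gamma-\Pi\|_{p\to q}\le 1/4\}.$$
Here $p$ measures the warmth of the start, with $p=1$ allowing any start, and $q$ specifies how the error is measured. This quantity is nonincreasing in $p$ and nondecreasing in $q$. Taking adjoints gives
$$\overleftarrow{\mathcal B}_{p,q}=\mathcal B_{q',p'}.\tag{1}$$

We quote two results from [9]:
$$\mathcal B_{1,1}\approx\mathcal F\approx\mathcal S,\qquad \mathcal H\approx\mathcal S+\overleftarrow{\mathcal S}.\tag{2}$$
The first is Theorem 5.1 there, with Corollaries 5.2 and 5.4; the averaging rule used does not depend on the start. The second follows from the first and their Theorems 3.1 and 3.8(c).

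**Escape times.** Call $B$ *small* if $0<\pi(B)\le1/2$, and let
$$e_t(\sigma,B)=\mathsf P_\sigma(w_0,\dots,w_t\in B).$$
The *escape time* and the *warm escape time* are
$$\begin{aligned}
\mathcal E&=\min\{t:\ e_t(i,B)\le\pi(B)\text{ for all states $i$ and all small }B\},\\
\tilde{\mathcal E}&=\min\{t:\ e_t(\pi_B,B)\le\pi(B)\text{ for all small }B\}.
\end{aligned}$$
Apart from the choice of thresholds, these are discrete-time forms of the parameters $\rho$ and $t_{\rm ht}$ of Hermon and Peres [8].

The probability $e_t(\pi,B)$ is unchanged by time reversal. Hence so are $\tilde{\mathcal E}$, the times $\mathcal H(\pi,A)=\sum_te_t(\pi,V\setminus A)$, and $\tilde{\mathcal S}$. We also have
$$1\le\tilde{\mathcal E}\le\mathcal E\le\mathcal M.\tag{3}$$
For the last inequality, take a rule from $i$ to $\pi$ of length at most $\mathcal M$. A walk that stays in $B$ through time $\mathcal M$ is stopped in $B$, and stopping in $B$ has probability $\pi(B)$.

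### 2.2 Examples

All three examples are variations on chains in [9].

**Example 2.1 (Two States)** Let $\pi=(1-c,c)$ with $c\le1/2$, and let $P=(I+\Pi)/2$. Stopping after the first $\Pi$-step shows that $\mathcal H\le2$. The walk stays at the second state for $t$ steps with probability at least $2^{-t}$, so $\tilde{\mathcal E}\ge\log_2(1/c)$.

**Example 2.2 (Steep Winning Streak)** Let $V=\{0,\dots,N\}$ and $\pi_i=\pi_02^{1-2^i}$. Then $\pi_0>1/2$ and $\ell\le2^N$. Fix $\eta\in\{1/2,1\}$ and set
$$p_{0,1}=\frac{\pi_1}{\pi_0},\qquad p_{0,i}=(1-\eta)\frac{\pi_i}{\pi_0},\qquad p_{i-1,i}=\eta\frac{\pi_i}{\pi_{i-1}}\qquad(2\le i\le N).$$
From every state, all remaining probability goes to $0$. Then $\pi$ is stationary. The reverse chain moves from $i\ge2$ to $i-1$ with probability $\eta$ and to $0$ otherwise; from $1$ it moves to $0$.

A small set $B$ omits $0$. For $i\in B$ we therefore have $e_1(i,B)\le2^{-2^i}\le\pi_i\le\pi(B)$. Thus $\mathcal E=\tilde{\mathcal E}=1$.

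(a) If $\eta=1$, the reverse chain takes $N$ steps from $N$ to $0$. Hence $\overleftarrow{\mathcal S}\ge N/2$.

(b) If $\eta=1/2$, both chains reach $0$ in mean time at most 2, so $\mathcal H\ll1$ by (2). Take $N=2k$ with $k\ge3$, and $B=\{k,\dots,N\}$. The reverse walk from $N$ stays in $B$ for $k$ steps with probability $2^{-k}>2^{2-2^k}\ge\pi(B)$. Hence $\overleftarrow{\mathcal E}>N/2$.

**Example 2.3 (Path with Weak Drift)** On $\{0,\dots,N\}$, step up with probability $\alpha$ and down with probability $\beta=1-\alpha$, where $0<\alpha<1/2$. A step off the path is replaced by a pause. This chain is reversible, with $\pi_i$ proportional to $\rho^i$ for $\rho=\alpha/\beta$. The birth-and-death formulas give
$$\mathcal H(i,i-1)=\frac{\pi_i+\dots+\pi_N}{\beta\pi_i}\le\frac1{\beta(1-\rho)},\qquad 
\mathcal H(i-1,i)=\frac{\pi_0+\dots+\pi_{i-1}}{\beta\pi_i}\le\frac1{\beta\pi_i}.$$

We claim that $\tilde{\mathcal S}\le s$, where
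$$s=\frac1{\beta(1-\rho)^2}=\frac\beta{(\beta-\alpha)^2}.$$
Given $A$, let $j=\min A$, so that $\pi(A)\le\pi_j/(1-\rho)$. For $i\le j$, summing the second bound gives $\pi(A)\mathcal H(i,j)\le s$. Conditioned on lying above $j$, a stationary state has mean distance at most $1/(1-\rho)$ from $j$. By the first bound, its mean time to hit $j$ is at most $s$. This proves the claim.

Now fix $k\ge2$ and let $B=\{N-k,\dots,N-1\}$. We have $\pi(B)\le k\rho^{-k}\hat\pi$, so $B$ is small for large $N$. The restriction of $P$ to $B$ is similar to $\sqrt{\alpha\beta}$ times the adjacency matrix of a path on $k$ nodes. Its spectral radius $\theta_k$ therefore tends to $2\sqrt{\alpha\beta}$ as $k\to\infty$. Since $\max_ie_t(i,B)\ge\theta_k^t$, we get
$$\mathcal E\ln(1/\theta_k)\ge\ell-\ln(k\rho^{-k}).$$
Using (3), and letting first $N$ and then $k$ grow, we obtain
$$\liminf_{N\to\infty}\frac{\mathcal M}{\tilde{\mathcal S}\,\ell}\ \ge\ \frac{2(\beta-\alpha)^2}{-\beta\ln\left(1-(\beta-\alpha)^2\right)}.\tag{4}$$
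The right side tends to 4 as $\beta\downarrow1/2$.

## 3 Main results

### 3.1 The eight groups

We begin with the maxing group.

**Theorem 3.1** *For every finite irreducible Markov chain,*
$$\mathcal M\approx\mathcal E+\overleftarrow{\mathcal E}.$$

By Example 2.2(b), the term $\overleftarrow{\mathcal E}$ cannot be dropped, even if $\mathcal H$ is added in its place.

The points $(1/p,1/q)$ with $p\le q$ form a triangle. Its three vertices, its three open edges and its interior each give one group. The mixing group is the eighth.

**Theorem 3.2** *For all $1\le p\le q\le\infty$, the time $\mathcal B_{p,q}$ is equivalent to the measure in the corresponding row below, with constants depending only on $p$ and $q$.*

| Group | Exponents | Measure | Label |
|---|---|---|---|
| Relaxation | $1<p=q<\infty$ | $\tilde{\mathcal S}$ | $\emptyset$ |
| Forget | $p=q=1$ | $\mathcal S$ | $\{1\}$ |
| Warm escape | $1<p<q<\infty$ | $\tilde{\mathcal E}$ | $\{2\}$ |
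| Reset | $p=q=\infty$ | $\overleftarrow{\mathcal S}$ | $\{3\}$ |
| Escape | $1=p<q<\infty$ | $\mathcal E$ | $\{1,2\}$ |
| Mixing | none | $\mathcal H$ | $\{1,3\}$ |
| Reverse escape | $1<p<q=\infty$ | $\overleftarrow{\mathcal E}$ | $\{2,3\}$ |
| Maxing | $p=1,\ q=\infty$ | $\mathcal M$ | $\{1,2,3\}$ |

The forget, reset and maxing rows are in substance those of [9]. The relaxation row is a close relative of Hermon's nonreversible theorem [7]. The three escape rows are the new ones.

### 3.2 Relations between the groups

The labels describe the order of the groups. Time reversal exchanges the symbols 1 and 3.

**Theorem 3.3** *For two measures in the table, $\mathcal X\ll\mathcal Y$ holds if and only if the label of $\mathcal X$ is contained in that of $\mathcal Y$. Every valid inequality $\mathcal X\ll\mathcal Y_1+\dots+\mathcal Y_k$ among the eight measures follows from these inequalities and the relations*
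$$\mathcal H\approx\mathcal S+\overleftarrow{\mathcal S},\qquad \mathcal M\approx\mathcal E+\overleftarrow{\mathcal E}.$$

Theorem 3.7 of [9] bounds $\mathcal M$ by $\ln(1/\hat\pi)$ times a measure in the reset group. The conjecture stated just before it asks for the same with the relaxation group.

**Theorem 3.4** *There is an absolute constant $C$ such that, for every finite irreducible Markov chain,*
$$\mathcal M\le\tilde{\mathcal S}\left(4\ln\frac1{\hat\pi}+C\ln\left(2+\ln\frac1{\hat\pi}\right)\right).$$
*The constant 4 cannot be lowered for any choice of $C$, even for reversible chains.*

In particular $\mathcal M\ll\tilde{\mathcal S}\ln(1/\hat\pi)$. (The warm discrepancy $\tilde{\mathcal Z}$, which [9] also lists with the relaxation group, cannot be used here: it equals $4c$ in Example 2.1.)

The three new groups lie much closer to the top.

**Theorem 3.5** *We have $\mathcal M\ll\tilde{\mathcal E}\,\ln(2+\ln(1/\hat\pi))$. The order of this factor is best possible, even with $\mathcal E$ in place of $\tilde{\mathcal E}$.*

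## 4 Tools

### 4.1 Averaging and exact stopping

Let $Z$ be the inverse of $I-P$ on functions of mean zero, extended by $Z1=0$. Its adjoint is $\overleftarrow Z$. The number
$$\mathcal L=\|Z\|_{2\to2}\ge1/2$$
is the relaxation time of Chatterjee [4].

For any $g$, the process $(Zg)(w_t)+\sum_{s<t}(g(w_s)-\pi(g))$ is a martingale with bounded increments. So every rule $\Gamma$ from $\sigma$ to $\tau$ with finite mean satisfies
$$\mathsf E_\sigma\sum_{t<\Gamma}g(w_t)=\sigma(Zg)-\tau(Zg)+\pi(g)\,\mathsf E\Gamma.\tag{5}$$
This is the exit frequency identity of [9] in operator form. The next lemma is also standard; compare [6, 9].

**Lemma 4.1** *(a) For each $k\ge1$ there is a blind rule of maximum length at most $4k\mathcal L$ whose operator $W_k$ satisfies $\|W_k-\Pi\|_{2\to2}\le2^{-k}$.*

*(b) If $\|K_\Gamma-\Pi\|_{p\to p}\le\delta<1$ and $\pi(f)=0$, then $\|\overleftarrow Zf\|_p\le\mathsf E\Gamma\,\|f\|_p/(1-\delta)$.*

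*In particular, $\mathcal B_{2,2}\approx\mathcal L$.*

**Proof.** We have $\frac1t\sum_{s<t}Q^s-\Pi=\frac1t(I-Q^t)\overleftarrow Z$. For $t=\lceil4\mathcal L\rceil$ this has norm at most $1/2$. Repeating the rule $k$ times proves (a).

For (b), let $u=\overleftarrow Zf$. Averaging $u=Q^tu+\sum_{s<t}Q^sf$ over the law of $\Gamma$ gives $\|u\|_p\le\delta\|u\|_p+\mathsf E\Gamma\,\|f\|_p$. □

A small pointwise error can be removed at a small cost in maximum length. The following sharpens Lemma 5.13 of [9] by means of the threshold rule from that paper.

**Lemma 4.2** *If a blind rule of maximum length at most $t$ has $\|K_\Gamma-\Pi\|_{1\to\infty}\le\delta\le1/2$, then*
$$\mathcal M\le(1+4\delta)t+1.$$

**Proof.** From any start, the blind rule produces a density $h$ with $|h-1|\le\delta$. Let $y=\overleftarrow Zh-\min\overleftarrow Zh$. Then $y-Qy=h-1$, and $0\le y\le4\delta t$ by Lemma 4.1(b) with $p=\infty$. Define
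$$r_0=y,\qquad r_{s+1}=(Qr_s-1)^+,\qquad c_s=r_s-r_{s+1}.$$
Since $r_1=(y-h)^+\le r_0$, the sequence $r_s$ is nonincreasing. It vanishes for $s\ge\max y$. Moreover,
$$0\le c_0\le h,\qquad 0\le c_{s+1}\le Qc_s .$$

Put $g_0=h$ and $g_{s+1}=Qc_s$. When the walk is at $i$, $s$ steps after the blind rule has ended, continue with probability $c_s(i)/g_s(i)$, where $0/0=0$. By induction, $g_s$ is the density of the mass present at that time and $c_s$ is that of the mass which continues. We make at most $\lceil4\delta t\rceil$ further steps, and the final density is
$$\sum_s(g_s-c_s)=h+Qy-y=1.\qquad\square$$

Any operator has $\|\cdot\|_{1\to\infty}\le e^{\ell}\|\cdot\|_{2\to2}$. The two lemmas therefore give the rough bound
$$\mathcal H\le\mathcal M\ll\mathcal L\,\ell.\tag{6}$$

### 4.2 Filling to a level

We shall use the blind rules with operators
$$U_{t,m}=\frac1m\sum_{s=t}^{t+m-1}Q^s,\qquad U_t=U_{t,t}.$$
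The next lemma says that, apart from a bounded term, their output comes from walks that never leave one set. The proof runs the classical filling scheme [3]; its use for comparing mixing with hitting is familiar from [2, 12].

**Lemma 4.3** *For every $h\ge0$ and $\lambda>0$ there is a set $B$, possibly empty, with $\pi(B)\le\|h\|_1/\lambda$, such that for all $t,m\ge1$,*
$$U_{t,m}h\le\frac{t+m}m\,\lambda+\frac1m\sum_{s=t}^{t+m-1}Q_B^sh.\tag{7}$$
*In particular,*
$$\|(U_th-2\lambda)^+\|_1\le\langle h,e_t(\cdot,B)\rangle.\tag{8}$$

**Proof.** Let each state absorb arriving mass until it holds density $\lambda$. Formally, $g_0=h$ and
$$d_s=\min\Big\{g_s,\ \lambda-\sum_{j<s}d_j\Big\},\qquad c_s=g_s-d_s,\qquad g_{s+1}=Qc_s.$$
Then $d=\sum_sd_s$ satisfies $0\le d\le\lambda$ and $\|d\|_1\le\|h\|_1$. So $B=\{d=\lambda\}$ has the required size.

Mass continues only from states that are full. Hence $c_s$ vanishes outside $B$, and $c_s\le Q_B^sh$ by induction. Another induction gives
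$$Q^sh=c_s+\sum_{j\le s}Q^{s-j}d_j.$$
Summed over $t\le s<t+m$, the last terms contribute at most $\sum_{k<t+m}Q^kd\le(t+m)\lambda$. This proves (7).

Finally, $\|Q_B^sh\|_1=\langle h,e_s(\cdot,B)\rangle$ is nonincreasing in $s$, which gives (8). □

**Lemma 4.4** *(a) If $t=2\mathcal E$, then $\|U_t\|_{1\to2}\le4$.*

*(b) If $t=\tilde{\mathcal E}$, then $\|U_t^k\|_{2\to2(5/4)^k}\le4^5$ for every $k\ge1$.*

**Proof.** It suffices to consider nonnegative functions. For $f\ge0$ and $q>1$,
$$\|f\|_q^q=q(q-1)\int_0^\infty x^{q-2}\,\|(f-x)^+\|_1\,dx.\tag{9}$$

(a) Let $\|h\|_1=1$ and $\lambda\ge2$. The set $B$ of Lemma 4.3 is small or empty. By the Markov property, $e_t(i,B)\le\pi(B)^2\le\lambda^{-2}$. Thus $\|(U_th-x)^+\|_1$ is at most $4/x^2$ for $x\ge4$, and it is always at most 1. Now (9) gives $\|U_th\|_2^2\le10$.

(b) Let $\|h\|_2=1$ and $\lambda\ge1$. Apply Lemma 4.3 to $h'=(h-\lambda)^+$. Since $h'\le h^2/(4\lambda)$, we get $\pi(B)\le1/(4\lambda^2)$. By Cauchy–Schwarz and the definition of $\tilde{\mathcal E}$,
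$$\langle h',e_t(\cdot,B)\rangle\le\|e_t(\cdot,B)\|_2\le e_t(\pi,B)^{1/2}\le\pi(B).$$
As $U_th\le\lambda+U_th'$, it follows that $\|(U_th-x)^+\|_1\le9/(4x^2)$ for $x\ge3$. Hence
$$\|U_th\|_{5/2}^{5/2}\le\frac{15}4\left(\int_0^3x^{1/2}dx+\frac94\int_3^\infty x^{-3/2}dx\right)<32,$$
and so $\|U_t\|_{2\to5/2}\le4$.

Riesz–Thorin interpolation with $\|U_t\|_{\infty\to\infty}=1$ gives $\|U_t\|_{r\to5r/4}\le4^{2/r}$ for $r\ge2$. Multiply these bounds for $r=2(5/4)^j$, $0\le j<k$. The exponents sum to less than 5. □

### 4.3 Upper and lower bounds on the relaxation time

**Lemma 4.5** $\tilde{\mathcal S}/2\le\mathcal L\le128\,\tilde{\mathcal E}$.

**Proof.** For the first inequality, let $K=(I+\mathcal L(I-P))^{-1}$. This is the transition matrix of the walk observed at independent geometric intervals of mean $\mathcal L$. Let $u_i$ be the mean number of $K$-steps from $i$ to $A$, and put
$$\bar u=u-\pi(u),\qquad z=K\bar u,\qquad v=(I-K)u=\bar u-z.$$
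Since $v=\mathcal L(I-P)z$ and $\pi(z)=0$, we have $\|z\|_2\le\|v\|_2$. Also $u=0$ on $A$, $v=1$ outside $A$, and $\pi(v)=0$. Therefore
$$\pi(A)\pi(u)^2\le\|\bar u\|_2^2=\|z+v\|_2^2\le2\langle z+v,v\rangle=2\pi(u).$$
Wald's identity gives $\mathcal H(\pi,A)\le\mathcal L\pi(u)\le2\mathcal L/\pi(A)$.

For the second inequality, choose $f$ with $\pi(f)=0$, $\|f\|_2=1$ and $\|f-Pf\|_2=1/\mathcal L$. Start the walk from $\pi$, put $t=\tilde{\mathcal E}$, and let
$$D=\max_{s\le t}|f(w_s)-f(w_0)|.$$
The martingale differences $f(w_{s+1})-(Pf)(w_s)$ have variance $1-\|Pf\|_2^2\le2/\mathcal L$. The remaining increments $(Pf-f)(w_s)$ have $L^2$ norm $1/\mathcal L$. By Doob's inequality,
$$(\mathsf ED^2)^{1/2}\le2\sqrt{2t/\mathcal L}+t/\mathcal L.\tag{10}$$

Let $\varphi$ be $f$ minus a median of $f$, so that $\|\varphi\|_2\ge1$. Set
$$Y=\min_{s\le t}\varphi^+(w_s)+\min_{s\le t}\varphi^-(w_s).$$
At most one of the two terms is nonzero. For $x\ge0$, the sets $\{\varphi>x\}$ and $\{\varphi<-x\}$ are small or empty. The definition of $\tilde{\mathcal E}$ thus gives $\mathsf P(Y>x)\le\frac12\pi(|\varphi|>x)$, whence $\mathsf EY^2\le\frac12\|\varphi\|_2^2$.

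Since $|\varphi(w_0)|\le Y+D$, we conclude that $(\mathsf ED^2)^{1/2}\ge1-1/\sqrt2>0.29$. If $t<\mathcal L/128$, the right side of (10) is below $0.26$, a contradiction. □

### 4.4 A rearrangement inequality

Here we compare $Z$ with an explicit kernel on $[0,1]$, in the spirit of Talenti [13]. The constant 4 enters through Hardy's inequality, as it does in the capacitary estimates of Maz'ya [10]. In place of symmetry we use the fact that the chain and its reverse have the same $\tilde{\mathcal S}$.

For $a,b\in[0,1]$, let
$$\Phi(a,b)=\frac1{\tilde{\mathcal S}}\max\{\langle f,Zg\rangle:\ 0\le f,g\le1,\ \pi(f)=a,\ \pi(g)=b\}$$
and
$$\Psi(a,b)=\int_0^1\frac{(\min\{a,x\}-ax)(\min\{b,x\}-bx)}{x^2(1-x)^2}\,dx.$$
Splitting the integral at $a$ and $b$ gives
$$\Psi(a,b)=a(1-b)\left(2+\ln\frac{b(1-a)}{a(1-b)}\right)\qquad(0<a\le b<1).\tag{11}$$

**Lemma 4.6** $\Phi(a,b)\le\Psi(a,b)+\min\{ab,(1-a)(1-b)\}$.

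**Proof.** Both sides vanish on the boundary of the square, so let $0<a,b<1$. Take a maximizing pair $f,g$. Let $A$ be the support of $f$, and let $m=\min_AZg$.

Walk from $\pi$ until $A$ is hit, and call the resulting distribution $\tau$. The left side of (5) is nonnegative, so
$$\tau(Zg)\le b\,\mathcal H(\pi,A)\le\tilde{\mathcal S}\,b/a.$$
On the other hand, $\tau_i\ge\pi_if_i$ for $i\in A$, and so $\tau(Zg)\ge m+\langle f,Zg-m\rangle$. The same argument applies in the reverse chain to the minimum $m'$ of $\overleftarrow Zf$ on the support of $g$. We obtain
$$\frac m{\tilde{\mathcal S}}\le\frac{b/a-\Phi(a,b)}{1-a},\qquad \frac{m'}{\tilde{\mathcal S}}\le\frac{a/b-\Phi(a,b)}{1-b}.\tag{12}$$

Lower $g$ at a state attaining $m'$, so that its mean drops by a small $\varepsilon$. This subtracts $\varepsilon m'$ from $\langle f,Zg\rangle$. If we also lower $f$ in the same way at a state attaining $m$, we subtract $\varepsilon(m+m')+O(\varepsilon^2)$.

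The function $\Phi$ is Lipschitz, because the mean of an admissible function can be moved by $\varepsilon$ with a change of $L^1$ norm $\varepsilon$. So (12) gives, for almost every $a$,
$$\frac d{da}\Phi(a,a)\le\frac{2(1-\Phi(a,a))}{1-a}.$$
Thus $(\Phi(a,a)-1)/(1-a)^2$ is nonincreasing, and $\Phi(a,a)\le2a-a^2$.

Similarly, for fixed $a$ and almost every $b$,
$$\frac\partial{\partial b}\,\frac{\Phi(a,b)}{1-b}\le\frac a{b(1-b)^2}=\frac a{b(1-b)}+\frac a{(1-b)^2}.$$
Integrating from $a$ to $b$ and using (11), we get $\Phi(a,b)\le\Psi(a,b)+ab$ for $a\le b$. The case $a\ge b$ follows by applying this to the reverse chain.

Finally, both $\Phi$ and $\Psi$ are unchanged when $(a,b)$ is replaced by $(1-a,1-b)$. For $\Phi$, this is because $\langle1-f,Z(1-g)\rangle=\langle f,Zg\rangle$. □

**Lemma 4.7** *We have $\mathcal L\le6\tilde{\mathcal S}$. If $f,g\ge0$, then*
$$\langle f,Zg\rangle\le4\tilde{\mathcal S}\,\|f\|_2\|g\|_2.$$

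**Proof.** Let $f,g$ be any real functions, and put $a(u)=\pi(f>u)$ and $b(v)=\pi(g>v)$. Both $Z$ and its adjoint annihilate constants, so decomposing into level sets gives
$$\langle f,Zg\rangle\le\tilde{\mathcal S}\iint\Phi(a(u),b(v))\,du\,dv.$$
Here $u$ runs from $\min f$ to $\max f$, and $v$ from $\min g$ to $\max g$.

Let $f^*$ be the nonincreasing rearrangement of $f$ on $[0,1]$. Then
$$D_f(x):=\int(\min\{a(u),x\}-a(u)x)\,du=\int_0^x(f^*(y)-\pi(f))\,dy.$$
This function is Lipschitz and vanishes at 0 and 1. For any such $D$, integration by parts yields Hardy's inequality in the form
$$0\le\int_0^1\Big(D'-\frac{1-2x}{2x(1-x)}D\Big)^2dx=\int_0^1D'^2\,dx-\frac14\int_0^1\frac{D^2\,dx}{x^2(1-x)^2}.$$
Hence, by Cauchy–Schwarz,
$$\iint\Psi(a(u),b(v))\,du\,dv=\int_0^1\frac{D_fD_g\,dx}{x^2(1-x)^2}\le4\|f-\pi(f)\|_2\,\|g-\pi(g)\|_2.$$

It remains to integrate the second term of Lemma 4.6. If $f,g\ge0$, it contributes at most $\iint a(u)b(v)\,du\,dv\le\pi(f)\pi(g)$. Another use of Cauchy–Schwarz then gives the second assertion.

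In general, this term is at most $\min\{a,1-a,b,1-b\}$. The double integral of the latter is
$$\int_0^{1/2}\big(f^*(x)-f^*(1-x)\big)\big(g^*(x)-g^*(1-x)\big)\,dx\le2\|f\|_2\|g\|_2.$$
This gives $\mathcal L\le6\tilde{\mathcal S}$. □

We use the constant 4 through the following bound on confined walks.

**Lemma 4.8** *Let $B$ be small, let $R\ge4\tilde{\mathcal S}+3\mathcal H\pi(B)$, and let $t\ge R$ be an integer. Then*
$$\Big\|\sum_{s\ge t}Q_B^s\Big\|_{2\to2}\le t\,e^{1-t/R}.$$

**Proof.** Let $T$ be the exit time from $B$, and let $G=\sum_{s\ge0}P_B^s$. By first following an optimal rule to $\pi$, we see that $\max_i\mathsf E_iT\le\mathcal H+\pi(B)\max_i\mathsf E_iT$. So $\mathsf E_iT\le2\mathcal H$.

Let $f,g\ge0$ be supported on $B$. Applied to optimal rules from single states to $\pi$, identity (5) gives $Zg\ge-\mathcal H\pi(g)$. Applied to $T$, it then gives $Gg\le Zg+3\mathcal H\pi(g)$. By Lemma 4.7,
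$$\langle f,Gg\rangle\le4\tilde{\mathcal S}\|f\|_2\|g\|_2+3\mathcal H\pi(f)\pi(g)\le R\|f\|_2\|g\|_2.$$
Since $G\ge I_B$ entrywise, we conclude that $1\le\|G\|_{2\to2}\le R$.

Put $\gamma=1/R-1/t\in[0,1)$. The coefficient of $P_B^s$ in $G^{j+1}$ is $\binom{s+j}j$, so
$$\sum_{s\ge0}(1-\gamma)^{-s-1}P_B^s=\sum_{j\ge0}\gamma^jG^{j+1}.$$
The right side has norm at most $R/(1-\gamma R)=t$. All entries are nonnegative, so $\sum_{s\ge t}P_B^s$ has norm at most $t(1-\gamma)^t\le te^{1-t/R}$. Taking adjoints completes the proof. □

## 5 Proofs of the main results

Most of the upper bounds come from one three-stage rule. Suppose that blind rules of maximum lengths $t_1,t_2$ have operators $K_1,K_2$. Then $K_2W_kK_1$ is the operator of a blind rule of maximum length at most $t_1+t_2+4k\mathcal L$, and
$$\|K_2W_kK_1-\Pi\|_{p\to q}\le2^{-k}\,\|K_1\|_{p\to2}\,\|K_2\|_{2\to q}.\tag{13}$$

### 5.1 The maxing group: proof of Theorem 3.1

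We prove the lower bound in the generality needed later.

**Lemma 5.1** *Let $p<q$, $\theta=1/p-1/q$ and $k=\max\{5,\lceil1/\theta\rceil\}$. Then $\tilde{\mathcal E}\le2k\mathcal B_{p,q}$. The same bound holds for $\mathcal E$ if $p=1$, and for $\overleftarrow{\mathcal E}$ if $q=\infty$.*

**Proof.** Let $\Gamma$ be a blind rule of finite mean with $\|K_\Gamma-\Pi\|_{p\to q}\le1/4$, and let $B$ be small. By Hölder's inequality,
$$\|I_BK_\Gamma I_B\|_{p\to p}\le\pi(B)+\tfrac14\pi(B)^\theta\le\tfrac34(2\pi(B))^\theta.$$
The $k$-th power of the right side is at most $\pi(B)/2$.

Start from a distribution $\sigma$ on $B$ with density $h$, and apply $\Gamma$ independently $k$ times. The probability that all $k$ stops lie in $B$ is
$$\langle1_B,(I_BK_\Gamma I_B)^kh\rangle\le\tfrac12\pi(B)\,\|1_B\|_{p'}\|h\|_p.$$
The total length is independent of the walk, and it is at most $t=\lfloor2k\mathsf E\Gamma\rfloor$ with probability at least $1/2$. So the left side is at least $\frac12e_t(\sigma,B)$.

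The product $\|1_B\|_{p'}\|h\|_p$ equals 1 if $\sigma=\pi_B$, and for every $\sigma$ if $p=1$. This proves the first two claims. The third follows from (1). □

Now take $K_1=U_{2\mathcal E}$ and $K_2=U_{2\overleftarrow{\mathcal E}}$. Lemma 4.4(a), for the chain and its reverse, gives $\|K_1\|_{1\to2}\le4$ and $\|K_2\|_{2\to\infty}\le4$. Apply (13) with $k=6$. Since $\mathcal L\ll\mathcal E$ by Lemma 4.5, Lemma 4.2 yields
$$\mathcal M\ll\mathcal E+\overleftarrow{\mathcal E}.$$
Lemma 5.1 gives $\mathcal E+\overleftarrow{\mathcal E}\le20\,\mathcal B_{1,\infty}$.

To close the circle we show that $\mathcal B_{1,\infty}\ll\mathcal M$, following Lemma 5.16 of [9]. Let $t=\mathcal M$, and let $\Gamma\le t$ be a rule from a given state to $\pi$. The time interval $[t,2t)$ lies inside $[\Gamma,\Gamma+2t)$. During the latter, the mean number of visits to $j$ is $2t\pi_j$. Thus $\|U_t\|_{1\to\infty}\le2$. Now use (13) with $K_1=K_2=U_t$ and $k=4$, noting that $\mathcal L\ll\mathcal M$ by (3) and Lemma 4.5. We have proved
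$$\mathcal M\approx\mathcal E+\overleftarrow{\mathcal E}\approx\mathcal B_{1,\infty}.\qquad\square$$

### 5.2 The other groups: proof of Theorem 3.2

The maxing row has just been proved. The forget and reset rows follow from (1) and (2).

For the three escape rows, Lemma 5.1 supplies the lower bounds. For the upper bounds we apply Lemma 4.4 to the chain and its reverse. It provides blind rules with $\|K_1\|_{p\to2}\le4^5$ and $\|K_2\|_{2\to q}\le4^5$, whose maximum lengths satisfy
$$t_1\ll\begin{cases}\mathcal E,&p=1,\\ \tilde{\mathcal E},&p>1,\end{cases}\qquad\qquad 
t_2\ll\begin{cases}\overleftarrow{\mathcal E},&q=\infty,\\ \tilde{\mathcal E},&q<\infty.\end{cases}$$
Since $\mathcal L\ll\tilde{\mathcal E}\le\min\{\mathcal E,\overleftarrow{\mathcal E}\}$, inequality (13) with $k=22$ gives all three rows.

For the relaxation row, Lemmas 4.1, 4.5 and 4.7 show that $\mathcal B_{2,2}\approx\mathcal L\approx\tilde{\mathcal S}$. Suppose that a blind rule has $\|K-\Pi\|_{r\to r}\le1/4$. Then $K^k-\Pi$ has norm at most $4^{-k}$ on $L^r$, and at most 2 on $L^1$ and $L^\infty$. For $1<p<\infty$, interpolation shows that its norm on $L^p$ is at most $1/4$ for some $k$ depending only on $p$ and $r$. Hence
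$$\mathcal B_{p,p}\ll\mathcal B_{r,r}\qquad(1<p<\infty,\ 1\le r\le\infty).\tag{14}$$
In particular, $\mathcal B_{p,p}\approx\mathcal B_{2,2}$ for $1<p<\infty$. □

### 5.3 Relations between the groups: proofs

**Proof of Theorem 3.3.** By (14) and monotonicity,
$$\mathcal B_{2,2}\ll\mathcal B_{1,1}\le\mathcal B_{1,3},\qquad \mathcal B_{2,2}\le\mathcal B_{2,3}\le\mathcal B_{1,3}\le\mathcal B_{1,\infty}.$$
Also $\mathcal S\ll\mathcal H\le\mathcal M$. By Theorem 3.2, these inequalities and their time reversals give all twelve edges of the cube.

Conversely, consider a valid inequality $\mathcal X\ll\mathcal Y_1+\dots+\mathcal Y_k$ with $k\ge1$. If $\mathcal X$ is $\mathcal H$ or $\mathcal M$, replace it by each of its two summands in turn; the union of their labels is the label of $\mathcal X$. Both remaining assertions follow if we show that, for the other six choices of $\mathcal X$, some $\mathcal Y_j$ has a label containing that of $\mathcal X$.

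This is trivial for $\tilde{\mathcal S}$. If it fails for another measure, then up to time reversal we are in one of three cases:

- $\mathcal X=\tilde{\mathcal E}$ and every $\mathcal Y_j\ll\mathcal H$. This contradicts Example 2.1.
- $\mathcal X=\overleftarrow{\mathcal S}$ and every $\mathcal Y_j\ll\mathcal E$. This contradicts Example 2.2(a).
- $\mathcal X=\overleftarrow{\mathcal E}$ and every $\mathcal Y_j\ll\mathcal E+\mathcal H$. This contradicts Example 2.2(b). □

**Proof of Theorem 3.4.** By (6) and Lemma 4.7, there is an absolute constant $C_1$ with
$$3\mathcal H\le3\mathcal M\le C_1\tilde{\mathcal S}\ell.$$
This settles the case $\ell\le2$, so assume $\ell>2$. Note that $\tilde{\mathcal S}\ge\mathcal L/6\ge1/12$, so rounding errors are $O(\tilde{\mathcal S})$. Set
$$R=(4+C_1/\ell)\tilde{\mathcal S},\qquad t=\lceil R\ell/2\rceil,\qquad m=\lceil R\rceil.$$
Then $t\ge R$ and $t/m\le\ell$.

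Let $h$ be any probability density, so that $\|h\|_2\le e^{\ell/2}$. Apply Lemma 4.3 with $\lambda=\ell^2$. The resulting set has $\pi(B)\le\ell^{-2}$, so it is empty or satisfies the hypotheses of Lemma 4.8. By (7),
$$\|U_{t,m}h\|_2\le(\ell+1)\ell^2+\frac tm\,e^{1-t/R}e^{\ell/2}\le(\ell+1)\ell^2+e\ell\le3\ell^3.$$
Thus $\|U_{t,m}\|_{1\to2}\le3\ell^3$. The numbers $R,t,m$ are the same for the reverse chain, so also $\|U_{t,m}\|_{2\to\infty}\le3\ell^3$.

Use (13) with $K_1=K_2=U_{t,m}$ and $k=\lceil\log_2(9\ell^7)\rceil$. We get a blind rule with $\|K_\Gamma-\Pi\|_{1\to\infty}\le1/\ell$, whose maximum length is at most
$$2(t+m)+4k\mathcal L=4\tilde{\mathcal S}\ell+O(\tilde{\mathcal S}\ln\ell).$$
By Lemma 4.2 with $\delta=1/\ell$, reaching $\pi$ exactly costs only $O(\tilde{\mathcal S})$ further steps. This proves the inequality.

In Example 2.3, $\ell\to\infty$ as $N\to\infty$. So (4) shows that no constant below 4 will do. □

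**Proof of Theorem 3.5.** Let $j\ge1$ be the least integer with $q=2(5/4)^j\ge\ell$. Then $j\ll\ln(2+\ell)$, and $\|f\|_\infty\le e^{\ell/q}\|f\|_q\le e\|f\|_q$ for every $f$.

By Lemma 4.4(b), for the chain and its reverse, the operator $K=U_{\tilde{\mathcal E}}^{\,j}$ satisfies
$$\|K\|_{2\to\infty}\le4^5e,\qquad\|K\|_{1\to2}\le4^5e.$$
Its rule has maximum length at most $2j\tilde{\mathcal E}$. Now (13) with $K_1=K_2=K$, together with Lemmas 4.2 and 4.5, gives $\mathcal M\ll j\tilde{\mathcal E}$.

In Example 2.2(a) we have $\mathcal E=\tilde{\mathcal E}=1$, while $\ln(2+\ell)\ll N\ll\overleftarrow{\mathcal S}\ll\mathcal M$. Hence the order of the factor cannot be improved. □

## References

[1] D.J. Aldous, Some inequalities for reversible Markov chains, *J. London Math. Soc.* **25** (1982), 564–576.

[2] D.J. Aldous and J.A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph (2002).

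[3] J.R. Baxter and R.V. Chacon, Stopping times for recurrent Markov processes, *Illinois J. Math.* **20** (1976), 467–475.

[4] S. Chatterjee, Spectral gap of nonreversible Markov chains, arXiv:2310.10876.

[5] P. Diaconis and L. Saloff-Coste, Logarithmic Sobolev inequalities for finite Markov chains, *Ann. Appl. Probab.* **6** (1996), 695–750. (The hypercontractive argument there is the model for the proof of Theorem 3.5.)

[6] A. Eberle and F. Lörler, Relaxation times of non-reversible Markov processes, arXiv:2607.10801.

[7] J. Hermon, Relaxation times are stationary hitting times of large sets, arXiv:2304.05878.

[8] J. Hermon and Y. Peres, A characterization of $L_2$ mixing and hypercontractivity via hitting times and maximal inequalities, *Probab. Theory Related Fields* **170** (2018), 769–800.

[9] L. Lovász and P. Winkler, Mixing times, in *Microsurveys in Discrete Probability*, DIMACS Series **41**, Amer. Math. Soc. (1998), 85–133.

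[10] V.G. Maz'ya, *Sobolev Spaces*, Springer, Berlin 1985.

[11] R.I. Oliveira, Mixing and hitting times for finite Markov chains, *Electron. J. Probab.* **17** (2012), no. 70.

[12] Y. Peres and P. Sousi, Mixing times are hitting times of large sets, *J. Theoret. Probab.* **28** (2015), 488–519.

[13] G. Talenti, Elliptic equations and rearrangements, *Ann. Scuola Norm. Sup. Pisa* (4) **3** (1976), 697–718.
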